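# Nearest Neighbor Search in the Hopfield Model with $N^{1-\varepsilon}$ Random Vectors

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The ability of the Hopfield model to find the stored vector nearest to its initial state is formalized. For every fixed $\varepsilon>0$, an explicit rule is given for storing up to $N^{1-\varepsilon}$ independent, uniformly random vectors in $N$ binary neurons with symmetric pairwise connections and no hidden neurons. It is proved that under random asynchronous updating, with probability tending to one, the network goes from a uniformly random state exactly to the nearest stored vector in $O(N\log N)$ updates. The same network does so when it starts from a stored vector with independent errors at any rate up to $1/2$. It is therefore asymptotically a maximum likelihood decoder. No choice of connections can raise the exponent above one.**

## I. Introduction

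An associative memory should answer a query with the stored word that resembles it most. Abu-Mostafa and St. Jacques [1] list nearest neighbor search among the tasks of the Hopfield model [10], and they ask what the model can store when its connections may be chosen in any way at all. Their bounds concern the number of networks and the stability of the stored vectors. They leave open how many vectors a network can search.

For the sum-of-outer-products rule, the classical retrieval theorems start from a state that has a fixed positive correlation $b$ with a stored vector. About $b^2N/(2\ln N)$ random vectors can be stored with one-step recall [16]. A linear number of arbitrary errors can be corrected when fewer than $N/(4\ln N)$ vectors are stored [12]. Linearly many vectors can be stored if small residual errors are accepted [12], [17], [18]. The rule also creates parasitic stable states that mix several vectors [2], [8]. Basins of attraction for other connections have been studied by the methods of statistical physics [13]. For the projection rule, the ground states are now known to be just the stored random vectors and their negatives, for up to $N-1$ vectors [20], but this does not say where a run ends.

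Nearest neighbor search asks for much more. Among $K$ random vectors, the one nearest to a typical state has a correlation of only about $\sqrt{2\ln K/N}$ with it. The runner-up has almost the same correlation, and the combined interference of the others is far larger. The known solutions change the model. They add a hidden unit for each vector [4], [15], or they abandon pairwise interactions [5], [7].

We show that the original model suffices for $N^{1-\varepsilon}$ random vectors, provided the updating is random and the initial state is random or has independent errors. The basins of attraction then agree with the nearest neighbor cells up to a vanishing probability, and recall succeeds down to the smallest correlation at which any method can succeed. To our knowledge, no earlier choice of connections was known to do this for a nearly linear number of vectors.

Section II describes the model. Section III defines the search problem and gives an upper bound. Section IV gives the storage rule and the theorem, which is proved in Section V. The Appendix contains the random matrix estimates.

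## II. The Hopfield Model

The state of the network is a vector $x\in\{-1,+1\}^N$. A network is specified by a real symmetric matrix $W$ with zero diagonal and a threshold vector $t$. The field of neuron $i$ is

$$h_i(x)=\sum_{j\ne i}w_{ij}x_j-t_i .$$

Each neuron has its own Poisson clock of rate one, independent of everything else. When its clock rings, the neuron takes the value $+1$ if $h_i\ge0$ and $-1$ otherwise. Equivalently, a uniformly chosen neuron is updated at each step, with about $N$ steps per unit of time. We write $x(\tau)$ for the state at time $\tau$. A state is *stable* if no update changes it.

## III. Search Capacity

Let $u^1,\dots,u^K$ be independent uniform vectors in $\{-1,+1\}^N$. Given an index $q$ and a number $b\in[0,1]$, form the initial state by keeping each entry of $u^q$ with probability $(1+b)/2$ and reversing it otherwise, independently. For $b=0$, the initial state is uniform and independent of the stored vectors.

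A conventional memory answers this query by computing all the overlaps

$$Y_\alpha=u^\alpha\cdot x(0),\qquad \alpha=1,\dots,K,$$

and returning the vector with the largest one. *We say that the Hopfield model can search $K$ vectors if some choice of $W$ and $t$ makes all of them stable and gives this same answer, with probability tending to one uniformly in $q$ and $b$.* The choice may depend on the stored vectors and on independent coin tosses, but not on $q$, $b$, or $x(0)$.

The counting argument of [1], applied to random vectors as in [6], gives an upper bound. Fix all entries of the stored vectors except the first. Neuron 1 can realize at most $2\sum_{j<N}\binom{K-1}{j}$ of the $2^K$ equally likely choices of first entries. If $K\ge(2+\varepsilon)N$, this is a vanishing fraction, so even stability fails.

## IV. The Storage Rule

Fix $\varepsilon>0$, let $K\le N^{1-\varepsilon}$, and put

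$$\beta=\min(\varepsilon/3,\,1/10),\qquad p=2+\beta,\qquad \ell=\ln N,\qquad \nu=\ell^{-6},$$

$$R=N^{1/2-\beta},\qquad R_0=R\ell^{-8},\qquad L=\lceil NR^{-p}\rceil,$$

$$c=\ell\sqrt N,\qquad \theta=2Rc,\qquad \gamma=\frac{\theta}{\nu N},\qquad \theta_i=\Big(1+\frac iN\Big)\theta .$$

Divide the first $KL$ neurons into consecutive blocks $G_1,\dots,G_K$ of size $L$, and call their union $G$. Neuron $i$ receives an *amplitude* $r_i^\alpha\ge1$ for each vector $u^\alpha$. If $i\in G_\alpha$, then $r_i^\alpha=R$ and its other amplitudes are $1$. Outside $G$, the amplitudes are independent of one another and of the stored vectors. They take values in $[1,R_0]$, with

$$\Pr(r>s)=\nu s^{-p}\qquad(1\le s<R_0).$$

Set $a_i^\alpha=r_i^\alpha u_i^\alpha$ and

$$w_{ij}=\sum_{\alpha=1}^K a_i^\alpha a_j^\alpha-\gamma\quad(i\ne j),\qquad t_i=\theta_i-c\sum_{\alpha=1}^K a_i^\alpha .\tag{1}$$

The connection $w_{ij}$ depends on the stored vectors only through their entries at $i$ and $j$. The neurons in $G$ hold bits of the stored vectors like all the others.

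*Theorem:* Fix $\varepsilon>0$. Store $2\le K\le N^{1-\varepsilon}$ independent uniform vectors by rule (1), and draw the initial state as in Section III. With probability $1-o(1)$ as $N\to\infty$, uniformly in $K$, $q$, and $b$, the following hold.

1. Every stored vector is stable.
2. There is a unique stored vector $u^k$ nearest to $x(0)$.
3. $x(\tau)=u^k$ for all $\tau\ge3\ln N$.

The probability is over the vectors, the amplitudes, the initial state, and the clocks.

To see how the rule works, let $A$ be the $N\times K$ matrix with entries $a_i^\alpha$, rows $a_i$, and columns $a^\alpha$. Define

$$m_\alpha(x)=c+a^\alpha\cdot x,\qquad \rho(x)=-\gamma\sum_jx_j .$$

Then

$$h_i=\sum_\alpha a_i^\alpha m_\alpha+\rho-\theta_i-(|a_i|^2-\gamma)x_i.\tag{2}$$

Most amplitudes equal $1$, so initially $m_\alpha$ is close to $c+Y_\alpha$. From a typical state, the neurons begin by turning off. This raises $\rho$ and slowly lowers every effective threshold. The first block to respond is $G_k$, which belongs to the nearest vector. Its response raises $m_k$, which recruits neurons of smaller amplitude, which raise $m_k$ further. Because $p>2$, this cascade accelerates, and it overwhelms the competing vectors before the next block is due to respond.

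Several ingredients have precedents. The blocks resemble the units dedicated to single vectors in [4], [15]. The conversion of input strength into response time appears in [11]. A seed that starts a decoding cascade is used in compressed sensing [14]. Outer products of vectors with general real entries are studied in [3].

## V. Proof of the Theorem

Throughout, $N$ is large and $C$ denotes a positive constant that depends only on $\varepsilon$ and may change from line to line. We write $F\lesssim F'$ for $F\le\ell^CF'$. An event is *likely* if its probability is $1-o(1)$, uniformly in $K,q,b$. Bars denote Euclidean norm or cardinality. Put

$$g=\nu\theta,\qquad\delta=N^{-\beta/20},\qquad\Delta=N^{-\beta/4},\qquad\Lambda=\ell^{5/\beta}.$$

The definitions give

$$K\le N^{-\beta}R^2,\qquad R^2\le N^{-\beta}\theta,\qquad |G|\le N^{1-\beta},$$

$$L\ge NR^{-p}\ge N^{3\beta/2},\qquad LR^2=o(\nu N),\qquad \theta R^\beta/N\lesssim N^{-\beta/2}.$$

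### The stored vectors

A *sign vector* has entries in $\{0,\pm1\}$. Call a matrix $\Gamma$ *$n$-flat* if

$$|\Gamma^Tv|\le C\sqrt\ell\; n^{1/p}s^{1-1/p}$$

for every sign vector $v$ with $s$ nonzero entries. For such a matrix, any vector $z$, and any $\eta>0$, let $X=\{i:|(\Gamma z)_i|\ge\eta\}$. Taking $v$ to be the signs of $\Gamma z$ on $X$ gives $\eta|X|\le|z|\,|\Gamma^Tv|$. It follows that

$$|X|\le\ell^2n\Big(\frac{|z|}\eta\Big)^p,\qquad |\Gamma^Tv|\le\ell^2n\Big(\frac{|z|}\eta\Big)^{p-1}\tag{3}$$

for every sign vector $v$ supported on $X$.

For an index $k$, let $A'$ be $A$ without column $k$, and let $G'=G\setminus G_k$. A *strip* is a set $\{i:a_i^km-\theta_i\in J\}$, where $m$ is real and $J$ is a closed interval or half-line. For $m>0$ and real $\rho$, write

$$\xi=\min(1,m/\theta),\qquad I_\eta=\{i:|a_i^km+\rho-\theta_i|\le\eta\},$$

$$\chi=\frac N\theta\big(\nu\xi^p+\mathbf 1\{m+\rho\ge\theta-6g\}\big).$$

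*Lemma 1:* It is likely that the following hold for every $k$.

(a) Apart from its entry $\pm R$, if it has one, each row of $A$ has norm at most $C\sqrt\ell R_0$. In particular, $|a_i|^2\le2R^2$. The matrix $A$, and hence $A'$, is $N$-flat.

(b) For every strip $I$, $|A'^T\mathbf 1_I|\lesssim R\sqrt{|I|}$. The rows of $A'$ indexed by $I\setminus G'$ form a matrix of operator norm at most $C(\sqrt{|I|}+R)$. This matrix is $n$-flat for every $n\ge\max(|I|,R^p)$.

(c) For $s>0$, at most $CNs^{-p}$ neurons have $r_i^k\ge s$. For $1\le s\le R_0/2$, at least $\nu Ns^{-p}/C$ neurons have $a_i^k\ge s$. In every interval of at least $L$ indices, at least a third have $u_i^k=+1$. Also, $|\sum_ia_i^k|\le c$.

(d) If $\delta^2\theta\le m\le3\theta$, $|\rho|\le2\theta/3$, and $\delta^2\theta\le\eta\le6g$, then $|I_\eta|\le C\chi\eta$.

The proof is in the Appendix. Part (c) implies $\sum_i r_i^k\le\sum_i(r_i^k)^2\le CN$.

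### A comparison run

From now on, $k$ maximizes $Y_\alpha$, and $Y_*=\max_{\alpha\ne k}Y_\alpha$. Let $y_i(\tau)$ equal $x_i(0)$ until the first ring of clock $i$, and $-1$ afterward. Thus $y$ is a run in which every update turns its neuron off. Define

$$m_\alpha^0=m_\alpha(y),\qquad\rho^0=\rho(y),\qquad f_i=\sum_{\alpha\ne k}a_i^\alpha m_\alpha^0 .$$

*Lemma 2:* The following are likely.

(a) $Y_k\ge Y_*+2\sqrt N/\ell$, and $|Y_\alpha|\le3\sqrt{N\ell}$ for all $\alpha\ne k$.

(b) At all times, $|m_\alpha^0|\le8c$ for $\alpha\ne k$, and $|\rho^0-\gamma N(1-e^{-\tau})|\le g$.

(c) For $\tau\le\nu$ and $\alpha\ne k$, $|m_\alpha^0-c-Y_\alpha|\le\sqrt N/\ell^2$. This also holds for $\alpha=k$, unless $m_k(x(0))\ge4c$.

(d) At all times, $|f_i|\le g$ for $i\notin G'$, and $|f_i-a_i^\alpha m_\alpha^0|\le g$ for $i\in G_\alpha$, $\alpha\ne k$.

*Proof:* The state $x(0)$ is uniform. Given $x(0)$ and the clocks, the entries of $A$ are independent. They are symmetric outside column $q$, and $\mathbb E u_i^q=bx_i(0)$. The vector $y$ takes at most $N+1$ values, so a union bound covers all times.

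By Bernstein's inequality, every $a^\alpha\cdot y$ is within $C\sqrt{N\ell}$ of its conditional mean. By Hoeffding's inequality, every $Y_\alpha$ is within $3\sqrt{N\ell}$ of its mean. Call the query *strong* if $bN>6c$, and *weak* otherwise. For a strong query, we obtain $k=q$, $m_k(x(0))\ge4c$, part (a), and the first claim of (b). For a weak query, we obtain $|m_\alpha^0|\le8c$ for every $\alpha$, including $k$.

To prove (a) for a weak query, note first that $Y_*\le\max_{\alpha\ne q}Y_\alpha$. This gives the bound on $|Y_\alpha|$. The $Y_\alpha$ are independent, each an affine image of a binomial variable. Within $4\sqrt{N\ell}$ of the mean, consecutive probabilities have ratio $1+O(\sqrt{\ell/N})$. Hence

$$\Pr(Y_\alpha=z)\le C\sqrt{\ell/N}\,\Pr(Y_\alpha>z)$$

for $z$ within $3\sqrt{N\ell}$ of the mean. For every real $w$, it follows that

$$\Pr\big(w\le Y_\alpha\le w+2\sqrt N/\ell\big)\le C\ell^{-1/2}\Pr(Y_\alpha>w)+N^{-4}.$$

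Take $w$ to be the largest of the other overlaps, and sum over $\alpha$. At most one overlap exceeds all the others, so the gap in (a) fails with probability $O(\ell^{-1/2})$.

The number of neurons updated by time $\tau$ is $N(1-e^{-\tau})+O(\sqrt{N\ell})$, uniformly in $\tau$. The other entries of $y$ sum to $O(\sqrt{N\ell})$. Since $\gamma\sqrt{N\ell}=o(g)$, part (b) follows.

For (c), write

$$m_\alpha^0-c-Y_\alpha=\sum_iu_i^\alpha\big(r_i^\alpha y_i-x_i(0)\big).$$

At most $2\nu N$ neurons have been updated by time $\nu$. Outside $G$, we have $\mathbb E(r^2-1)\le C\nu$. Therefore the first absolute moments of the summands total at most $C\nu N$, and so do their second moments. Bernstein's inequality bounds the deviation from the mean by $C(\sqrt{\nu N\ell}+R\ell)=o(\sqrt N/\ell^2)$. The mean is zero for $\alpha\ne q$. For $\alpha=q$ and a weak query, it is $O(b\nu N)=O(\sqrt N/\ell^5)$.

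For (d), sum $a_i^\alpha(m_\alpha^0-a_i^\alpha y_i)$ over those $\alpha\ne q$ with $i\notin G_\alpha$. The factors in parentheses do not depend on the signs $u_i^\alpha$, and they are at most $9c$ in absolute value. Hoeffding's inequality in these signs, with Lemma 1(a), bounds the sum by $C\ell cR_0=o(g)$. The subtracted terms total at most $2R^2=o(g)$. If $k\ne q$, the query is weak, and adding the term $q$ or removing the term $k$, where needed, costs at most $16cR_0=o(g)$. ∎

Define $\tau_*$ by

$$\gamma N(1-e^{-\tau_*})=\frac\theta2-R\Big(Y_*+\frac{\sqrt N}\ell\Big).\tag{4}$$

The right side is $(1/2+o(1))\theta$, so $\tau_*=(1/2+o(1))\nu$. Note that $Rc=\theta/2$, that $R\sqrt N/\ell=\theta/(2\ell^2)$ is much larger than $g$, and that $\gamma N\Delta=o(g)$. Lemma 2 therefore gives

$$f_i+\rho^0-\theta_i\le-10g\qquad\text{for all $i$ and all }\tau\le\tau_*+2\Delta .\tag{5}$$

Indeed, the left side is at most $-(1-o(1))\theta/(2\ell^2)$ on $G'$, and at most $-\theta/3$ elsewhere.

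We now compare the true run with $y$. The vector $d=x-y$ has entries in $\{0,2\}$. Let $D$ be the size of its support, and put

$$m=m_k(x),\qquad\mu=A'^Td,\qquad z=A'\mu .$$

The number $m$ measures progress toward $u^k$. The vector $\mu$ measures how much this progress has disturbed the other overlaps. By (2),

$$h_i=a_i^km+\rho-\theta_i+f_i+z_i+e_i,\qquad|e_i|\le2R^2\le\delta^2\theta\le g,\tag{6}$$

where $\rho=\rho^0-2\gamma D\le\rho^0$.

### Selection of the nearest vector

Let $\tau_1$ be the first time at which $m\ge4c$, and let $\rho_1$ be the value of $\rho$ at that time.

*Lemma 3:* It is likely that

$$\tau_1\le\tau_*+\Delta,\qquad D(\tau_1)\le2c/R,\qquad|\mu(\tau_1)|\le\delta^2c,\qquad-2g\le\rho_1\le0.6\,\theta .$$

*Proof:* The case $\tau_1=0$ is immediate. Otherwise, Lemma 2(c) applies to $k$, so $m_k^0\ge c/2$ up to time $\nu$. Let $G^+=\{i\in G_k:u_i^k=+1\}$.

We claim that $d$ is supported on $G^+$ up to time $\min(\tau_1,\tau_*+\Delta)$. Suppose that this holds at some earlier moment. Then $m=m_k^0+2RD<4c$, so $D\le7c/(4R)$. The rows of $A'$ in $G_k$ have entries $\pm1$. Hence $|\mu|\le2D\sqrt K$ and $|z_i|\le2R|\mu|\le g$. Outside $G_k$ we have $|a_i^km|\le4cR_0\le g$, and on $G_k\setminus G^+$ we have $a_i^km<0$. By (5) and (6), every field outside $G^+$ is negative. The next update therefore preserves the claim.

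At such a moment with $\tau\ge\tau_*$, Lemma 2 and (4) give

$$h_i\ge R\sqrt N(\ell^{-1}-\ell^{-2})-Cg>0\qquad(i\in G^+).$$

Here we used $\theta_i\le\theta+g$ on $G$. The set $G^+$ and the time $\tau_*$ are independent of the clocks, and $|G^+|\ge L/3$. It is thus likely that at least $L\Delta/4\ge N^{5\beta/4}/4$ neurons of $G^+$ ring between $\tau_*$ and $\tau_*+\Delta$. If $\tau_1>\tau_*+\Delta$, all of them enter the support of $d$ and remain there up to that time. This contradicts $D\le2c/R=2\ell N^\beta$.

The update at $\tau_1$ increases $D$ by at most one, so $D(\tau_1)\le2c/R$. Then $|\mu(\tau_1)|\le4c\sqrt K/R\le\delta^2c$. The bounds on $\rho_1$ follow from Lemma 2(b). ∎

### The cascade

Let $S=\{i:h_i\ge0\}$. The expected rate of change of $m$ is

$$U=2\sum_{i\in S}a_i^k-\sum_ia_i^k-(m-c),\tag{7}$$

and that of $\mu$ is $2A'^T\mathbf 1_S-\mu$. At $x=u^k$, the value of $m$ is $m_*=c+\sum_ir_i^k$. Define

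$$V(m)=N\xi^{1+\beta},\qquad\psi(m)=\frac{\theta}{(\theta+m)\,(g+|m+\rho_1-\theta|)} .$$

The function $V$ describes the speed of the cascade. The function $\psi$ will bound the amplification of $\mu$, and it satisfies

$$\int_0^\infty\psi(m)\,dm\le C\ln(\theta/g)\le C\ln\ell,\qquad m\psi(m)\lesssim1.\tag{8}$$

The next lemma is deterministic. It requires no independence between the current state and the stored vectors.

*Lemma 4:* Assume the conclusions of Lemmas 1–3. Suppose that at a time $\tau\ge\tau_1$,

$$3c\le m\le m_*-N/\Lambda^2,\qquad|\mu|\le\delta m .$$

If $m\le\theta\ell^7$, suppose also that $\tau\le\tau_1+\Delta$ and $|\rho-\rho_1|\le g$. Then

$$|S|\lesssim\xi V,\qquad U\gtrsim V,\tag{9}$$

$$|A'^T\mathbf 1_S|\le\big(C(\ln\ell)\,\psi(m)|\mu|+\ell^C\delta^{1+\beta}\big)U.\tag{10}$$

Moreover, $U\ge(m_*-m)/2$ if $m>\theta\ell^7$.

*Proof:* Since $\xi\ge1/R$, we have

$$R\sqrt{\xi V}=N^{-\beta}\xi^{-\beta/2}V\le\delta^2V.\tag{11}$$

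We compare $S$ with the strip $S_0=\{i:a_i^km+\rho-\theta_i\ge0\}$.

First suppose that $m>\theta\ell^7$, so that $\xi=1$ and $V=N$. We have $|\rho|\le\gamma N=\theta\ell^6$ and $|f_i|\le5\theta$. Hence $S_0=\{i:u_i^k=+1\}$, and $S$ agrees with $S_0$ outside $X=\{i:|z_i|\ge m/2\}$. By (3), $|X|\lesssim\delta^pN$. Flatness gives $|A^Tv|\lesssim\delta^{1+\beta}N$ for sign vectors on $X$. Therefore

$$U\ge m_*-m-\ell^C\delta^{1+\beta}N\ge(m_*-m)/2\gtrsim N.$$

Lemma 1(b) and (11) now give (10).

For the rest of the proof, let $m\le\theta\ell^7$. Then $-3g\le\rho\le2\theta/3$, inequality (5) applies, and $m\lesssim N^{-\beta/2}V$.

*Exceptional neurons.* Let $X=\{i:|z_i|\ge g\}$, enlarged by $G'$ if $m>g$. By (3) and the bound on $|G|$, we have $|X|\lesssim\delta^pN\xi^p$. Flatness gives

$$|A^Tv|\lesssim\delta^{1+\beta}V\quad\text{for every sign vector $v$ supported on }X.\tag{12}$$

If $i\notin X\cup G'$, then $|f_i+z_i+e_i|<3g$. If $i\in G'\setminus X$, then $m\le g$ and $r_i^k=1$. In that case (5) and (6) show that $i\notin S$, and also $i\notin S_0$. We can thus write

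$$\mathbf 1_S=\mathbf 1_{S_0}+v'+v'',\tag{13}$$

where the sign vectors $v'$ and $v''$ are supported on $X$ and on $I_{3g}\setminus(X\cup G')$, respectively. Every neuron of $S_0\cup I_{3g}$ has $a_i^k\ge\theta/(4m)$. By Lemma 1(c), there are at most $CN\xi^p=C\xi V$ such neurons. This proves the bound on $|S|$.

*The rate $U$.* The entries $a_i^k$ are positive on $S_0\cup I_{3g}$. From (7), (12), and Lemma 1(c),

$$U\ge2\sum_{i\in S_0\setminus I_{3g}}a_i^k-\ell^C\delta^{1+\beta}V .$$

The set $S_0\setminus I_{3g}$ contains every neuron with $a_i^k\ge3/\xi$. If $3/\xi\le R_0/2$, these neurons contribute at least $\nu V/C$. Otherwise $\xi<6\ell^8/R$, and we use $G^+$. It lies in $S_0\setminus I_{3g}$ because $Rm\ge3\theta/2$, and it contributes at least $RL/3\gtrsim V$. This proves (9).

When $\delta^2\theta\le m\le3\theta$, the first alternative applies, and we need a finer bound. The set $S_0\setminus I_{3g}$ also contains every $i$ with $u_i^k=+1$ and $\theta_i<m+\rho-3g$. The second condition defines an interval of indices. By Lemma 1(c), and because $L=o(\nu V)$ in this range,

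$$U\ge\frac NC\Big(\nu\xi^{1+\beta}+\frac{(m+\rho-\theta-3g)_+}\theta\Big).$$

In the same range, $\psi(m)$ is within a constant factor of $1/(g+|m+\rho-\theta|)$. If the indicator in $\chi$ equals one, then $\xi\ge1/4$, so $U\ge N(g+|m+\rho-\theta|)/(C\theta)$. Treating the two terms of $\chi$ separately, we obtain

$$\chi\le C\psi(m)U,\qquad\chi\theta\le CV.\tag{14}$$

*The disturbance.* By Lemma 1(b), (11), and (12), the first two terms of (13) contribute at most $\ell^C\delta^{1+\beta}V$ to $|A'^T\mathbf 1_S|$. It remains to treat $v''$.

If $m>3\theta$, then $I_{3g}$ is empty. If $m<\delta^2\theta$, the operator norm bound of Lemma 1(b) gives

$$|A'^Tv''|\le C\big(\xi V+R\sqrt{\xi V}\big)\le C\delta^2V .$$

Finally, let $\delta^2\theta\le m\le3\theta$. Put $\zeta=(m_\alpha(x))_{\alpha\ne k}$, so that $f_i+z_i=(A'\zeta)_i$. Then

$$|\zeta|\le|\mu|+8c\sqrt K\le\eta_0,\qquad\text{where }\eta_0=|\mu|+\delta^2\theta=o(g).$$

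Let $\eta_j=2^j\eta_0$. Divide the support of $v''$ among the sets $I_{2\eta_0}$ and $I_{2\eta_j}\setminus I_{\eta_j}$, for $j\ge1$ with $\eta_j<3g$. Call the pieces $v_0,v_1,\dots$. By Lemma 1(d), $|I_{2\eta_j}|\le n_j$, where

$$n_j=C\chi\eta_j\ge\nu\delta^{2p+2}N\ge R^p.$$

The rows of $A'$ in $I_{2\eta_j}\setminus G'$ therefore form an $n_j$-flat matrix of norm at most $C\sqrt{n_j}$. In particular, $|A'^Tv_0|\le Cn_0\le C\chi\eta_0$.

For $j\ge1$, a neuron in the support of $v_j$ has $|(A'\zeta)_i|\ge\eta_j-|e_i|\ge\eta_j/2$. The norm bound allows at most $Cn_j4^{-j}$ such neurons. A second use of that bound gives

$$|A'^Tv_j|\le Cn_j2^{-j}\le C\chi\eta_0.$$

On the other hand, (3) gives

$$|A'^Tv_j|\le C\ell^2n_j2^{-j(1+\beta)}\le C\ell^2\,2^{-\beta j}\chi\eta_0.$$

Using the smaller of these bounds for each $j$, we find

$$|A'^Tv''|\le C\chi\eta_0\sum_{j\ge0}\min(1,\ell^22^{-\beta j})\le C(\ln\ell)\,\chi\,(|\mu|+\delta^2\theta).$$

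Together with (9) and (14), this proves (10). ∎

*Lemma 5:* It is likely that the network comes within Hamming distance $N/\Lambda^2$ of $u^k$ by time $C\ln\ell$.

*Proof:* Condition on $A$, on $x(0)$, and on the run up to $\tau_1$, assuming the conclusions of Lemmas 1 and 3. For $\tau\ge\tau_1$, write

$$m=\bar m+Z,\qquad\bar m(\tau)=m(\tau_1)+\int_{\tau_1}^\tau U,$$

$$\mu=\bar\mu+Z',\qquad\bar\mu(\tau)=\mu(\tau_1)+\int_{\tau_1}^\tau\big(2A'^T\mathbf 1_S-\mu\big).$$

The processes $Z$ and $Z'$ are martingales starting at zero. Let $\tau_2$ be the infimum of the times $\tau\ge\tau_1$ at which one of the following occurs:

- $m>m_*-N/\Lambda^2$;
- a conclusion of Lemma 4 fails;
- $|Z|+|Z'|>\delta^2\bar m$.

We show that it is likely that the first of these holds at $\tau_2$.

Before $\tau_2$, the function $\bar m$ is at least $4c$ and increases at a rate $U\gtrsim V(\bar m)$. For $M\ge4c$, let $\sigma_M$ be the earlier of $\tau_2$ and the first time at which $\bar m\ge M$. Changing the variable of integration from time to $\bar m$ gives

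$$\sigma_M-\tau_1\lesssim\int_{4c}^M\frac{dm}{V(m)}\lesssim N^{-\beta/2}+\frac MN,\qquad\int_{\tau_1}^{\sigma_M}|S|\lesssim\int_0^M\xi\,dm\le\frac{M^2}\theta .\tag{15}$$

*The martingales.* The variance of $Z$ grows at a rate of at most $4\sum_i(r_i^k)^2\le CN$. Since $M\ge\sqrt N$, (15) gives $\mathbb E Z(\sigma_M)^2\lesssim N^{-\beta/2}M^2$.

An update changes $\mu$ only if its neuron lies in $S$ or in the support of $d$. The squared norm of the change is at most $8R^2$. The expected rate of change of $D$ is $|S|-D$, so

$$\mathbb E\int_{\tau_1}^{\sigma_M}D\le D(\tau_1)+\mathbb E\int_{\tau_1}^{\sigma_M}|S|\lesssim M^2/\theta .$$

Here we used $D(\tau_1)\le2c/R=4c^2/\theta$. Consequently,

$$\mathbb E|Z'(\sigma_M)|^2\lesssim R^2M^2/\theta\le N^{-\beta}M^2.$$

By Doob's inequality, $|Z|+|Z'|$ exceeds $\delta^2M/4$ somewhere in $[\tau_1,\sigma_M]$ with probability at most $\ell^CN^{-\beta/2}\delta^{-4}$. Take a union over the $O(\ell)$ values $M=2^j\cdot4c\le CN$. It is likely that

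$$|Z|+|Z'|\le\delta^2\bar m/2\quad\text{throughout }[\tau_1,\tau_2].\tag{16}$$

*Growth of the disturbance.* Before $\tau_2$, the numbers $\psi(m)$ and $\psi(\bar m)$ agree within a constant factor, and $\bar m\lesssim V\lesssim U$. The term $-\bar\mu$ in the derivative of $\bar\mu$ can only reduce its norm. Hence

$$\frac{d|\bar\mu|}{d\tau}\le2|A'^T\mathbf 1_S|+|Z'|$$

almost everywhere. By (8), (10), and $|Z'|\le\delta^2\bar m$,

$$\frac{d|\bar\mu|}{d\bar m}\le C(\ln\ell)\,\psi(\bar m)|\bar\mu|+\ell^C\delta^{1+\beta}.$$

Gronwall's inequality, (8), and Lemma 3 now yield

$$|\bar\mu|\le e^{C(\ln\ell)^2}\delta^{1+\beta}\bar m=o(\delta\bar m)\quad\text{throughout }[\tau_1,\tau_2].\tag{17}$$

*The stopping time.* It is likely that at most $2N\Delta$ updates occur in $[\tau_1,\tau_1+\Delta]$, in which case $|\rho-\rho_1|\le g$ there. Intersect this event with (16) and with the conclusions of Lemma 2.

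At $\tau_2$, (16) and (17) give $m\ge3c$ and $|\mu|\le\delta m$. If $m\le\theta\ell^7$, then (15) with $M=2\theta\ell^7$ gives $\tau_2<\tau_1+\Delta$. Suppose that $m\le m_*-N/\Lambda^2$ at $\tau_2$. All hypotheses of Lemma 4 then hold, so its conclusions hold at $\tau_2$ and until the next update. By (16), the martingale condition also persists for a positive time. This contradicts the definition of $\tau_2$.

Thus $m_*-m<N/\Lambda^2$ at $\tau_2$. Each entry in which $x$ differs from $u^k$ contributes at least $2$ to $m_*-m$, which proves the distance bound.

By (15), $\bar m$ stays below $2\theta\ell^7$ for a time $o(1)$. After that, and before $\tau_2$, we have $d\bar m/d\tau\ge(m_*-\bar m)/3$ and $m_*-\bar m\ge N/(2\Lambda^2)$. Hence $\tau_2\le C\ln\ell$. ∎

### Exact convergence

Fix any index $k$. The other columns of $A$ are independent of $u^k$. The argument for Lemma 2(d), with $u^k$ in place of $y$ and $k$ in place of $q$, shows that it is likely that

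$$\Big|\sum_{\alpha\ne k}a_i^\alpha m_\alpha(u^k)\Big|\le C\theta\qquad\text{for all $i$ and }k.$$

Since $m_k(u^k)\ge N$ and $|\rho|\le\theta\ell^6=o(N)$, equation (2) gives $u_i^kh_i(u^k)\ge0.9N$. Every stored vector is therefore stable.

Now let $x$ be at Hamming distance $H\le N/\Lambda$ from $u^k$. By flatness, the vector $\zeta=A^T(x-u^k)$ has norm at most $C\sqrt\ell N^{1/p}H^{1-1/p}$. By (2),

$$h_i(x)-h_i(u^k)=(A\zeta)_i+o(N).$$

An update of neuron $i$ thus gives the value $u_i^k$ unless $|(A\zeta)_i|\ge N/2$. By (3), the number of exceptions is at most

$$\ell^4(H/N)^\beta H\le H/2.$$

The expected rate of change of $H$ is therefore at most $-H/2$, and $e^{\tau/2}H$ is a supermartingale until $H$ exceeds $N/\Lambda$.

Start at the first time at which $H\le N/\Lambda^2$ for the nearest vector $u^k$. The probability that $H$ later exceeds $N/\Lambda$ is at most $1/\Lambda$. The probability that it has not done so but is still positive after a further time $2\ell$ is at most $Ne^{-\ell}/\Lambda^2=o(1)$. By Lemma 5, it is likely that the network is at $u^k$ by time $C\ln\ell+2\ell\le3\ell$. Lemma 2(a) gives the uniqueness of $u^k$, and the theorem is proved. ∎

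The theorem also determines how weak a query may be.

*Corollary:* In the setting of the theorem, let $q$ be uniformly distributed. For every $b$, the probability that the network returns $u^q$ is within $o(1)$ of that of the best possible decoder. If $K\to\infty$ and $\eta>0$ is fixed, this probability tends to one when

$$b\ge(1+\eta)\sqrt{2\ln K/N}.$$

It tends to zero for every decoder when $b\le(1-\eta)\sqrt{2\ln K/N}$.

*Proof:* The posterior probability of an index $\alpha$ is a nondecreasing function of $Y_\alpha$, so choosing the nearest vector is optimal. We have $Y_q=bN+O(\sqrt N)$ in probability. The usual binomial tail estimates give $\max_{\alpha\ne q}Y_\alpha=(1+o(1))\sqrt{2N\ln K}$ in probability. ∎

## VI. Conclusion

For every fixed $\varepsilon>0$, the Hopfield model can search $N^{1-\varepsilon}$ random vectors under random asynchronous updating, and it cannot even stabilize $(2+\varepsilon)N$ of them. Nearest neighbor search and stability thus have the same capacity exponent. One network serves at every noise level. Parasitic stable states may exist in it, but a run from a random state reaches one with vanishing probability.

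The result is asymptotic, and the proof requires very large $N$. It does not cover adversarial initial states or update orders. Whether a linear number of random vectors can be searched remains open.

## Appendix
## Estimates for the Stored Vectors

We use the following form of the matrix Chernoff inequality [19, Theorem 1.1]. Let $H_i$ be independent positive semidefinite matrices of order at most $K$, with $\|H_i\|\le h$ and $\|\sum_i\mathbb EH_i\|\le M$. Then

$$\Pr\Big(\Big\|\sum_iH_i\Big\|\ge s\Big)\le K(eM/s)^{s/h}\qquad(s\ge M).\tag{18}$$

The next lemma is related to the moment bounds of Guédon and Rudelson [9]. We give a direct proof of the form needed here.

*Lemma 6:* Let $\Gamma$ have at most $n\le N$ rows and at most $K$ columns. Suppose that its entries are independent and symmetric, with

$$|\Gamma_{i\alpha}|\le R_0,\qquad\mathbb E\Gamma_{i\alpha}^2\le2,\qquad\Pr(|\Gamma_{i\alpha}|>s)\le s^{-p}\quad(s\ge1).$$

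With probability at least $1-N^{-10}$, every row has norm at most $C\sqrt\ell R_0$, and $\|\Gamma\|\le C(\sqrt n+R)$. If $n\ge R^p$, then on the same event $\Gamma$ is $n$-flat.

*Proof:* A squared row norm is a sum of independent variables in $[0,R_0^2]$ with total mean at most $2K\le R_0^2$. The scalar Chernoff bound gives the first claim.

When applying (18), replace by zero any row that violates this claim. The rows remain independent. Their expected outer products remain diagonal, because the replacement does not depend on signs. We obtain $\|\Gamma\|^2\le C(n+\ell^2R_0^2)\le C(n+R^2)$.

For flatness, fix $1\le s\le n$ and put $\lambda=(n/s)^{1/p}\ge1$. Note that

$$s\lambda^2\ge n^{2/p}\ge R^2\ge K .$$

Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ keeps the entries of magnitude at most $\lambda$. The entries of $\Gamma_2$ have second moment at most $C\lambda^{2-p}$. By (18),

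$$\|\Gamma_2\|^2\le C(n\lambda^{2-p}+R^2)\le Cs\lambda^2.$$

Thus $|\Gamma_2^Tv|\le Cs\lambda$ for all sign vectors $v$ with $s$ nonzero entries.

For one such $v$, the coordinates $T_\alpha$ of $\Gamma_1^Tv$ are independent. Put $\omega=\min(1,2/\lambda^2)$. For real $\phi$, comparison of power series and convexity in $\omega$ give

$$\mathbb Ee^{\phi T_\alpha}\le\big(1+\omega(\cosh\phi\lambda-1)\big)^s\le1+\omega\big(e^{s\phi^2\lambda^2/2}-1\big).$$

Average over a centered normal $\phi$ of variance $1/(2s\lambda^2)$. This gives

$$\mathbb E\exp\big(T_\alpha^2/(4s\lambda^2)\big)\le1+\omega(\sqrt2-1)\le e^\omega .$$

There are at most $(2N)^s$ choices of $v$. Markov's inequality and a union bound show that, for all of them,

$$|\Gamma_1^Tv|^2\le4s\lambda^2(K\omega+Cs\ell)\le C\ell s^2\lambda^2 .$$

Since $s\lambda=n^{1/p}s^{1-1/p}$, a union over $s$ completes the proof. The constants can be chosen to make the total failure probability at most $N^{-10}$. ∎

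*Proof of Lemma 1:* (a) Let $A_0$ be $A$ with each block amplitude $R$ replaced by $1$. Lemma 6 applies to $A_0$ with $n=N$. If a sign vector $v$ has $s$ nonzero entries, of which $s_\alpha$ lie in $G_\alpha$, then

$$|(A-A_0)^Tv|^2\le R^2\sum_\alpha s_\alpha^2\le R^2s\min(s,L)\le R^2L^{2/p}s^{2-2/p}\le2N^{2/p}s^{2-2/p}.$$

Hence $A$ is $N$-flat.

(b) Fix $k$ and condition on column $k$. A strip is cut out of the $N$ plane points $(a_i^k,\theta_i)$ by at most two half-planes, so there are $O(N^4)$ strips. They are determined by column $k$, which is independent of $A'$. Outside $G'$, the rows of $A'$ satisfy the hypotheses of Lemma 6. Apply that lemma with $n=|I|$ for the norm and with $n=\max(|I|,R^p)$ for flatness. Flatness persists when $n$ is increased.

Next condition also on all amplitudes. Hoeffding's inequality in each column gives

$$|A'^T\mathbf 1_I|^2\le C\ell\sum_{i\in I}|a_i|^2\le C\ell R^2|I|.$$

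A union over strips and over $k$ proves (b).

(c) Apply scalar Chernoff bounds at the values $s=2^j$, and use monotonicity between them. The target counts are at least $\nu NR^{-p}/C$, which exceeds a positive power of $N$. The block $G_k$ adds at most $L\le2Ns^{-p}$ neurons when $s\le R$. The upper bound is trivial for $s\le1$ and for $s>R$. The statement on intervals follows from Hoeffding's inequality, and the last statement from Bernstein's inequality. All these bounds allow a union over $k$.

(d) Every neuron in $I_\eta$ has $a_i^km\ge\theta/4$. The numbers $\theta_i$ are spaced $\theta/N$ apart. Therefore the number of neurons in $I_\eta$ with $a_i^k=1$ is at most

$$(2\eta N/\theta+1)\,\mathbf 1\{m+\rho\ge\theta-6g\}.$$

Outside $G$, the entries $a_i^k$ are identically distributed. Any one value of such an entry satisfies the condition defining $I_\eta$ for at most $2\eta N/\theta+1$ indices. Hence the expected number of neurons in $I_\eta\setminus G$ with $a_i^k>1$ is at most

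$$(2\eta N/\theta+1)\Pr\big(r>1,\ r\ge\theta/(4m)\big)\le C\nu\xi^p\eta N/\theta .$$

The quantity $\nu\xi^p\eta N/\theta$ is at least $\nu\delta^{2p+2}N\ge L$, so it also covers $G_k$. Chernoff's inequality and a union bound give (d) for all $k$ and all integer $m,\rho,\eta$ in the stated ranges. The same argument applies with $\eta$ up to $18g$. Rounding $m$ and $\rho$ to integers in their ranges changes $a_i^km+\rho$ by at most $R+1\le\eta$. Every $I_\eta$ is thus contained in a strip with integer parameters and half-width at most $3\eta$, which proves (d) for real parameters. ∎

## References

[1] Y. S. Abu-Mostafa and J.-M. St. Jacques, "Information capacity of the Hopfield model," *IEEE Trans. Inform. Theory*, vol. IT-31, pp. 461–464, 1985.

[2] D. J. Amit, H. Gutfreund, and H. Sompolinsky, "Spin-glass models of neural networks," *Phys. Rev. A*, vol. 32, pp. 1007–1018, 1985.

[3] A. Barra, G. Genovese, P. Sollich, and D. Tantari, "Phase diagram of restricted Boltzmann machines and generalized Hopfield networks with arbitrary priors," *Phys. Rev. E*, vol. 97, 022310, 2018.

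[4] E. B. Baum, J. Moody, and F. Wilczek, "Internal representations for associative memory," *Biol. Cybern.*, vol. 59, pp. 217–228, 1988.

[5] T.-D. Chiueh and R. M. Goodman, "Recurrent correlation associative memories," *IEEE Trans. Neural Networks*, vol. 2, pp. 275–284, 1991.

[6] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

[7] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, "On a model of associative memory with huge storage capacity," *J. Stat. Phys.*, vol. 168, pp. 288–299, 2017.

[8] V. Gayrard, "Mixed memories in Hopfield networks," arXiv:2504.04879, 2025.

[9] O. Guédon and M. Rudelson, "$L_p$-moments of random vectors via majorizing measures," *Adv. Math.*, vol. 208, pp. 798–823, 2007.

[10] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

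[11] ——, "Pattern recognition computation using action potential timing for stimulus representation," *Nature*, vol. 376, pp. 33–36, 1995.

[12] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, pp. 239–250, 1988.

[13] W. Krauth, M. Mézard, and J.-P. Nadal, "Basins of attraction in a perceptron-like neural network," *Complex Systems*, vol. 2, pp. 387–408, 1988.

[14] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 021005, 2012.

[15] R. P. Lippmann, "An introduction to computing with neural nets," *IEEE ASSP Mag.*, vol. 4, no. 2, pp. 4–22, 1987.

[16] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. IT-33, pp. 461–482, 1987.

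[17] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, pp. 223–238, 1988.

[18] M. Stojnic, "Capacity of the Hebbian-Hopfield network associative memory," arXiv:2403.01907, 2024.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[20] X. Xie, "Boolean threshold functions, neuron capacity, and memory retrieval," arXiv:2609.29756, 2026.
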